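# When nice guys finish first: a threshold for selection in tall hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a fixed number of ethical individuals supply the leader of an arbitrarily large organization in which everyone else is willing to sabotage? I study a winner-take-all elimination tournament with $2^n$ players, publicly known types and a regular ratio-form contest success function, such as Tullock's with exponent at most one. Effort $x$ and sabotage $s$ cost $x^\gamma+\kappa s^\gamma$, where $\gamma>1$ and $\kappa$ exceeds a bound that does not depend on $n$. A saboteur is the favorite in a single match for equal stakes. Nevertheless, if $\gamma\le2$, then in every Markov equilibrium a lone ethical player wins with probability bounded away from zero as $n$ grows. Moreover, $K$ randomly seeded ethical players supply the winner with probability tending to one as $K$ grows, uniformly in $n$. If $\gamma>2$, the same statements hold for saboteurs.

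## 1. Introduction

Promotion by relative performance rewards damaging a rival's work as well as improving one's own (Lazear, 1989; Chen, 2003; Münster, 2007; see Chowdhury and Gürtler, 2015, for a survey). One might therefore expect a hierarchy to filter out doves, who refuse to sabotage, in favor of hawks, who do not refuse. Klunover (2020) shows that this need not happen. In interior equilibria of his four-player elimination tournament, a dove expects a cheaper final, works harder in the semifinal, and wins more often than a hawk.

In that model, however, effort has a linear cost, so the victim replaces all the work that is destroyed. Sabotage does not improve a hawk's odds even in a single match. Furthermore, there are only two rounds. This leaves open who reaches the top when sabotage does work, the hierarchy is tall, and doves are rare.

I answer this question for tournaments with a single prize, public types and ratio-form contests. Effort and sabotage have power costs with a common exponent $\gamma>1$, and sabotage is sufficiently expensive. The number of rounds, the number of doves and the seeding are arbitrary, and all Markov equilibria, including mixed ones, are covered.

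The answer turns on whether costs are more convex than quadratic. Call the doves *fit* if $\gamma\le2$, and the hawks fit if $\gamma>2$. There is a number $M$, independent of the size of the organization, with the following property. Cut the bracket into $M$ equal divisions. Up to constant factors, the probability that a fit player wins equals the fraction of divisions that contain *at least one* fit player. Under random seeding, this probability is close to one once the number of fit players is large relative to $M$, however small their share of the field.

The intuition is that a tall hierarchy selects on the payoff a type retains from a match, rather than on its chance of winning at equal stakes. A player's payoff in one round is her stake in the preceding round, so a payoff advantage compounds as one moves down the hierarchy. The direct advantage from sabotage does not compound. When $\gamma\le2$, being known to sabotage provokes enough extra effort to lower a player's payoff.

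Several ingredients are known. The link between a dove's continuation value and her earlier effort is Klunover's, and the value of being known to be unaggressive goes back at least to Fudenberg and Tirole (1984). The tournament is that of Rosen (1986). Heterogeneous ability in such tournaments is studied further by Höchtl et al. (2011) and Stracke and Sunde (2014). Compounding discouragement is familiar from two-player races (Harris and Vickers, 1987), and Deng et al. (2026) show that a large lead in a tug-of-war wins with probability near one, however distant the finish. Large knockouts have also been studied with exogenous winning probabilities (Ryvkin and Ortmann, 2008; Adler et al., 2017). With such probabilities, a lone player with a fixed, imperfect edge has a vanishing chance.

To my knowledge, both the threshold and the size-independent critical number are new. The main difficulty is that a player's type affects play in all parallel matches, and hence whom she will meet. The proof controls this feedback uniformly over seedings and depths.

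Section 2 sets out the model and Section 3 states the main result. Section 4 establishes existence, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendix.

## 2. The model

There are $2^n$ risk-neutral players in a fixed binary bracket, and the overall winner receives a prize of 1. Each player is a hawk ($H$) or a dove ($D$). Types, the seeding and past results are public. The matches of a round are played simultaneously.

In a match, player $i$ chooses effort $x_i\ge0$ and, if she is a hawk, sabotage $s_i\ge0$. For a dove, $s_i=0$. Her cost is

$$x_i^\gamma+\kappa s_i^\gamma,\qquad \gamma>1,\ \kappa>1. \tag{1}$$

Write $\sigma=\kappa^{-1/(\gamma-1)}$, so that small $\sigma$ means expensive sabotage. Against rival $j$, her effective effort is $b_i=\max\{0,x_i-s_j\}$, and she wins with probability

$$G(\ln b_i-\ln b_j), \tag{2}$$

where $\ln0=-\infty$. A match between a hawk and a dove is called *mixed*. If $b_i=b_j=0$, a fair coin decides a same-type match and the hawk wins a mixed one. (A hawk who has destroyed all of a dove's work could win with arbitrarily little effort anyway.)

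**Assumption 1** *$G$ is a smooth distribution function with $G(-t)=1-G(t)$, $G'>0$ and $G''\le G'$, and $1-G(t)$ decays at least exponentially as $t\to\infty$. If $\gamma=2$, then also $|G'''(0)|<4G'(0)$.*

The condition $G''\le G'$ says that $b\mapsto G(\ln b)$ is concave. It implies $G'\le G$, and $G(\ln b)\ge b/2$ for $b\le1$. The Tullock function $b_i^r/(b_i^r+b_j^r)$ with $0<r\le1$ satisfies Assumption 1, with $G(t)=1/(1+e^{-rt})$.

Time is counted backward. At *level* $k$ there are $2^k$ survivors, each occupying a *slot*. *Round* $m$ leads from level $m+1$ to level $m$, so round 0 is the final. The *state* $w$ is the ordered list of the survivors' types. A *Markov equilibrium* is a subgame perfect equilibrium in which each player's action, possibly randomized, depends only on the state and her slot.

A player's *value* is her expected payoff from the current level on. Her *stake* in a match is her expected value if she wins it. The two participants take the parallel matches as given, so they play a one-shot contest for their stakes. Participants of the same type have the same stake. A player's *yield* is her expected payoff in this contest divided by her stake.

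## 3. Main Results

I begin with a single match. Let

$$T_0=\frac{G'(0)}{\gamma},\qquad d=\frac12-T_0>0,\qquad h=\frac12-T_0\,\frac{1+\sigma}{1-\sigma}.$$

**Lemma 1** *Fix $\bar g>0$ and let $\sigma$ be sufficiently small. Each of the following matches has a unique equilibrium, even allowing for randomization.*

*(a) In a same-type match with equal positive stakes, each player wins with probability $1/2$. The yield is $d$ for doves and $h$ for hawks.*

*(b) In a mixed match, let the hawk's stake $A>0$ and the dove's stake $B>0$ satisfy $|\ln(B/A)|\le\bar g$. Put*

$$z=\sigma\Big(\frac AB\Big)^{\frac1{\gamma-1}},\qquad \Delta=\frac{\ln(B/A)+(\gamma-1)\ln(1-z)}{\gamma},\qquad T=\frac{G'(\Delta)}{\gamma}. \tag{3}$$

*Then $x_H^\gamma=AT$, $x_D^\gamma=BT/(1-z)$ and $s=zx_D$. The dove wins with probability $G(\Delta)$, and the yields are*

$$u_D=G(\Delta)-\frac{T}{1-z},\qquad u_H=G(-\Delta)-\frac{T}{1-z}. \tag{4}$$

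At equal stakes $\Delta<0$, so the hawk wins more often than the dove and earns more than she does. A different comparison asks whether a player would rather be a dove or a hawk against a given rival. Set $A=B$ and $\ell=-\ln(1-\sigma)$, so that $\Delta=-(\gamma-1)\ell/\gamma$. Since $G''(0)=0$, expanding (4) gives

$$\left.\begin{matrix}u_D-h\\ d-u_H\end{matrix}\right\}=T_0\left[(2-\gamma)\ell+\frac{\ell^2}{2}\left(1\mp\frac{(\gamma-1)^2}{\gamma^2}\frac{G'''(0)}{G'(0)}\right)\right]+O(\ell^3). \tag{5}$$

For small $\sigma$, both differences are positive if $\gamma\le2$ and negative if $\gamma>2$. To first order, the victim replaces a fraction $1/\gamma$ of the destroyed work. The cost of sabotage absorbs another fraction $1/\gamma$ of its direct benefit, which leaves the hawk with $1-2/\gamma$.

Let the fit type $F$ be $D$ if $\gamma\le2$ and $H$ if $\gamma>2$, and let $U$ be the other type. Define

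$$\tau=\begin{cases}\sigma,&\gamma\ne2,\\ \sigma^2,&\gamma=2,\end{cases}\qquad \lambda=\frac{T_0}{d},\qquad \mu=1+\lambda=\frac1{2d},\qquad \nu=\frac{\ln2}{\ln\mu}.$$

**Proposition 1** *Fix $\gamma>1$ and $G$ satisfying Assumption 1. There are constants $\sigma_0,c,C>0$, depending only on $\gamma$ and $G$, with the following property. For each $\sigma<\sigma_0$ there is a power of two $M$, with $c\tau^{-\nu}\le M\le C\tau^{-\nu}$, such that for every $n$ with $2^n\ge M$ and every Markov equilibrium:*

*(i) Take any seeding, and cut the bracket into its $M$ sub-brackets of equal size. If a fraction $f$ of them contain at least one fit player, then a fit player wins the tournament with probability between $cf$ and $Cf$. In particular, a lone fit player wins with probability at least $c/M$.*

*(ii) If there are $K\ge1$ fit players and the seeding is drawn uniformly at random, then*

$$1-C\,(M/K)^{c}\ \le\ \Pr(\text{a fit player wins})\ \le\ C\,K/M.$$

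*(iii) In every round $m\ge\log_2M$, the fit player wins any mixed match with probability greater than $1/2$ and at least $1-C(M/2^m)^c$.*

The mechanism has two phases. Near the top, the fit type's relative advantage in stakes is of order $\tau\mu^m$ in round $m$, and all matches are nearly even. The advantage reaches a constant at the level with about $\tau^{-\nu}$ survivors. Below that level, the ratio of stakes grows at least exponentially, whatever the state. A fit player's chances of losing to the other type are therefore summable over all lower rounds, however many there are.

## 4. Existence

Lemma 1 covers only bounded ratios of stakes, whereas the ratios in a tall tournament are unbounded. A hawk with a much larger stake may wish to destroy all of her rival's work, and payoffs are discontinuous at ties. For this reason, Proposition 1 does not assume that play is pure or interior. The next result shows that it is never vacuous.

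**Proposition 2** *Under Assumption 1, there is $\sigma_0>0$, depending only on $\gamma$ and $G$, such that a Markov equilibrium exists for every $\sigma<\sigma_0$, every $n$ and every seeding.*

## 5. Examples

For $\gamma\ne2$ and fixed $m$, (3), (5) and the recursion (A.4) below imply that a dove wins any mixed match of round $m$ with probability

$$\frac12+T_0\,\sigma\big[(2-\gamma)\mu^m-1\big]+O(\sigma^2). \tag{6}$$

Examples 1 and 2 use the Tullock function with $r=1$ and small $\sigma$.

**Example 1** Let $\gamma=3/2$. Then $T_0=1/6$, $\mu=3/2$ and $\nu\approx1.71$. To first order, a dove beats a hawk with probability $\frac12-\frac{\sigma}{12}$ in the final, $\frac12-\frac{\sigma}{24}$ in a semifinal, and $\frac12+\frac{\sigma}{48}$ in a quarterfinal.

With two mixed semifinals, as in Klunover (2020), the winner is a dove with probability $\frac12-\frac{\sigma}{12}+O(\sigma^2)$. His four-player conclusion is thus reversed under these costs, yet doves prevail in tall tournaments. With $\gamma=1.9$, hawks are the favorites in each of the last eight rounds, and doves are still the fit type.

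**Example 2** Let $\gamma=3$. Then $\mu=6/5$ and $\nu\approx3.80$. A randomly seeded group of hawks that is large relative to $\sigma^{-\nu}$ supplies the winner with probability near one, however many doves it faces. This happens although a player earns $d^n$ in an organization of doves and only $h^n$ in an organization of hawks.

**Example 3** The proof of Proposition 1 uses the match technology only through positivity of values and Lemma 2 below. Suppose that nobody sabotages, and that the costs of types $F$ and $U$ are $e^{-\sigma}x^\gamma$ and $x^\gamma$. In the notation of the appendix, $u_F=\varphi(g+\sigma)$, $u_U=\varphi(-g-\sigma)$, $P=G((g+\sigma)/\gamma)$ and $d_F=d_U=d$. Lemma 2 then holds with $\tau=\sigma$. Hence Proposition 1 also describes survival of the fittest, in the sense of Rosen (1986), for two close ability levels and a single prize.

## 6. Conclusion

In the tournaments studied here, a sufficiently large fixed number of randomly placed doves is very likely to supply the leader of an arbitrarily large organization if and only if costs are at most quadratic. The threshold is the same for all noise distributions allowed by Assumption 1. Behavior near the top can be misleading, since saboteurs may be the favorites there and still almost never get that far.

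The result requires public types, a single prize, a common cost exponent and sufficiently expensive sabotage. I have not computed $\sigma_0$, and $M$ is large when $\sigma$ is small. The model complements Klunover's linear-cost model but does not contain it. Hidden types, intermediate prizes and cheap sabotage are not covered.

## Appendix

The constants $c,C>0$ and those implicit in $O(\cdot)$ may change from line to line. They depend only on $\gamma$ and $G$, and in the proof of Lemma 1 also on $\bar g$. The same is true of every smallness requirement on $\sigma$.

Let

$$\varphi(g)=G(g/\gamma)-G'(g/\gamma)/\gamma.$$

Without sabotage, this is the yield of a player whose log stake exceeds her rival's by $g$ (cf. Malueg and Yates, 2005). Since $G'\le G$, $G''\le G'$ and $\gamma>1$, both $\varphi$ and $\varphi'$ are positive. Also, $\varphi(0)=d$ and $\varphi'(0)/\varphi(0)=\lambda$.

### Proof of Lemma 1

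Multiplying both stakes by $t$ and all actions by $t^{1/\gamma}$ multiplies payoffs by $t$. I therefore normalize the larger stake to 1.

In a mixed match the first-order conditions are

$$AT=x_H^\gamma,\qquad AT=\kappa s^{\gamma-1}(x_D-s),\qquad BT=x_D^{\gamma-1}(x_D-s),$$

where $T=G'(\ln(b_D/b_H))/\gamma$. The stated profile satisfies them, because $\kappa z^{\gamma-1}=A/B$ and $(b_D/b_H)^\gamma=(B/A)(1-z)^{\gamma-1}$. Sabotage costs $ATz/(1-z)$, which gives (4).

In a same-type match, the first-order conditions are solved by $x^\gamma=T_0$ for doves, and by $x^\gamma=T_0/(1-\sigma)$ and $s=\sigma x$ for hawks. The yields are $d$ and $h$.

As $\sigma\to0$, the yields of these candidate profiles converge uniformly to the corresponding values of $\varphi$. Thus the candidate payoffs and effective efforts are bounded away from zero, and a hawk's candidate sabotage lies in $[c\sigma,C\sigma]$. I show that each candidate action is the unique best response to the rival's candidate action.

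A dove's payoff is nonpositive when her effort is at most the sabotage she faces, and it is strictly concave above that point. Her candidate action is a critical point with a positive payoff, so it is her unique best response.

For a hawk, any action with a nonnegative payoff has $x\le1$ and $s\le\kappa^{-1/\gamma}$, and $\kappa^{-1/\gamma}\to0$ as $\sigma\to0$. On this rectangle the rival's effective effort is bounded away from zero. The hawk's payoff is therefore continuous there and has a global maximum.

At a maximizer her winning probability, and hence her effective effort, is bounded away from zero. The marginal benefit of sabotage then lies between two positive constants, while its marginal cost is $\gamma(s/\sigma)^{\gamma-1}$. Hence all maximizers, as well as the candidate, lie in a rectangle $[c,1]\times[c\sigma,C\sigma]$. On this rectangle the second derivatives of her payoff satisfy

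$$\partial_{xx}\le-\gamma(\gamma-1)x^{\gamma-2}\le-c,\qquad |\partial_{xs}|\le C,\qquad \partial_{ss}\le C-c/\sigma.$$

For small $\sigma$ the payoff is strictly concave there, so the candidate is the only maximizer.

Finally, divide each player's payoff by her stake, and add her rival's cost divided by the rival's stake. This preserves best responses and makes the game constant-sum (cf. Moulin and Vial, 1978). Equilibria of a constant-sum game are interchangeable. Every equilibrium strategy is therefore a best response to the rival's candidate action, and so equals the candidate. QED

### Proof of Proposition 1

Fix a Markov equilibrium. All values lie in $[0,1]$, and hawks' values are positive by induction. Indeed, a hawk with stake $A>0$ earns $hA>0$ against a hawk. Against a dove, whose effort is at most 1, she earns at least $Ax/2-x^\gamma$ from effort $x\le1$, and this is positive for small $x$.

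A dove with a zero stake exerts no effort. I define her yield to be $d$ against a dove and 0 against a hawk. Value then always equals yield times stake.

Let $d_F,d_U\in\{d,h\}$ be the yields in same-type matches, and put $\beta=|\ln(d_F/d_U)|=O(\sigma)$. In a mixed match, let $g$ be the logarithm of $F$'s stake divided by $U$'s stake. Let $P$ be $F$'s winning probability, and let $u_F,u_U$ be the yields. Write $P_0$ for $P$ at $g=0$.

I use four auxiliary lemmas. The first collects what is needed about single matches.

**Lemma 2** *There are constants $a,a',C_0>0$ and $c_0\in(0,1/4]$ such that the following holds for small $\sigma$.*

*(a) For $g\in[0,1]$, $P=P_0+O(g)$ and $P_0=\frac12+O(\sigma)$. The winning probabilities are $\frac12e^{O(\sigma+g)}$, and $u_F,u_U,d_F,d_U$ are all $d\,e^{O(\sigma+g)}$. Both $J=\ln(u_F/d_U)$ and $J=\ln(d_F/u_U)$ satisfy*

$$a\tau+\lambda g-Cg(\sigma+g)\ \le\ J\ \le\ a'\tau+\lambda g+Cg(\sigma+g). \tag{A.1}$$

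*(b) Let $\psi(g)=c_0\min\{g,1\}$ and $p(g)=\max\{1/3,\ 1-C_0e^{-c_0g}\}$. If $g\in[0,\infty]$ and the hawk's stake is positive, then in every equilibrium of the match*

$$u_F\ge d_Ue^{\psi(g)},\qquad u_U\le d_F(1-\psi(g)),\qquad P\ge\max\{p(g),\,P_0+\psi(g)\}.$$

*Proof of Lemma 2.* On any bounded range of $g$, Lemma 1 gives $P,u_F,u_U$ as smooth functions of $(g,\sigma)$. At $\sigma=0$ they equal $G(g/\gamma)$, $\varphi(g)$ and $\varphi(-g)$. By (5) and Assumption 1, both expressions $J$ lie in $[a\tau,a'\tau]$ at $g=0$, for suitable $a,a'>0$. Moreover, $\partial J/\partial g=\lambda+O(\sigma+g)$. This proves (a).

For (b), first let $g=\infty$. Then $U$ is a dove with a zero stake, so $P=u_F=1$ and $u_U=0$.

Now let $g<\infty$, and normalize $F$'s stake to 1. In equilibrium, $U$'s effort and sabotage are almost surely at most $y=e^{-g/\gamma}\le1$. If $F$ chooses effort $2\sqrt y$ and no sabotage, her effective effort is at least $\sqrt y$ and her rival's is at most $y$. Hence

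$$P\ge u_F\ge G\big(g/(2\gamma)\big)-2^\gamma e^{-g/2}\ge1-C_0e^{-cg},\qquad u_U\le1-P.$$

Choose $\bar g\ge1$ with $C_0e^{-c\bar g}\le d/5$. For $g\ge\bar g$ this gives $P\ge u_F\ge0.9$ and $u_U\le d/5$. Since $d_F,d_U\in[d/2,1/2]$ for small $\sigma$, (b) holds on this range for any $c_0\le\min\{c,1/4\}$.

On $[0,\bar g]$, decrease $c_0$ so that the $g$-derivatives of $P$ and of both expressions $J$ are at least $2c_0$ for small $\sigma$. This is possible because $G'$ and $\varphi'$ are positive. Then (b) follows from $J\ge0$ at $g=0$, $P_0\ge1/3$, $e^{-2\psi}\le1-\psi$ and the preceding display. QED

Let $V_k(w,i)$ be the value of slot $i$ in state $w$ at level $k$. Let $w^F$ and $w^U$ be obtained by setting the type in slot $i$ to $F$ and to $U$. Define

$$\Gamma_k(w,i)=\ln\frac{V_k(w^F,i)}{V_k(w^U,i)},\qquad g_k^-=\min_{w,i}\Gamma_k(w,i),\qquad g_k^+=\max_{w,i}\Gamma_k(w,i).$$

Thus $g_0^\pm=0$. The two stakes in a mixed match average over the same distribution of outcomes of the parallel matches. Therefore, in round $m$, the ratio $g$ lies between the smallest and largest values of $\Gamma_m$ for the winner's slot over the possible next states. In particular, $g\in[g_m^-,g_m^+]$.

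Consider the *forced process* starting from $(w,i)$. In this process player $i$ always advances, and all other matches are resolved independently with the equilibrium probabilities of the current state. Let $R_m$ be her equilibrium yield in the state in which round $m$ is played. Iterating "value equals yield times stake" gives

$$V_k(w,i)=\mathbb E\prod_{m<k}R_m. \tag{A.2}$$

The next lemma deals with the top of the hierarchy. Put $t_k=\tau\mu^k$.

**Lemma 3** *There are constants $c_1,C_1,\eta>0$ with $C_1\eta\le1$ such that, for small $\sigma$, $c_1t_k\le g_k^-\le g_k^+\le C_1t_k$ whenever $k\ge1$ and $t_k\le\eta$.*

*Proof of Lemma 3.* Set $c_1=a/(2\mu)$ and $C_1=2a'/\lambda$. The number $\eta\le\min\{1,1/C_1\}$ is chosen at the end, and the implicit constants below do not depend on it. Since $t_k\le1$ implies $k=O(\ln(1/\sigma))$, I may assume that $\sigma k^2\le\eta$. Suppose inductively that $0\le g_m^-\le g_m^+\le C_1t_m$ for all $m<k$.

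Couple the forced processes from $(w^F,i)$ and $(w^U,i)$. For each match not involving $i$, draw one uniform random variable, common to both copies. In each copy, the winner has type $F$ if this variable is below that copy's probability of an $F$ winner.

By Lemma 2(a), in round $m$ that probability is $0$, $P_0+O(t_m)$ or $1$, according to whether the match has zero, one or two $F$ players. Let $\delta_m$ be the largest probability that the copies disagree at a level-$m$ slot not occupied by $i$. Then $\delta_k=0$ and

$$\delta_m\le2\max\{P_0,1-P_0\}\,\delta_{m+1}+Ct_m\le(1+C\sigma)\delta_{m+1}+Ct_m.$$

Since $\sigma k\le1$, it follows that $\delta_m=O(t_k)$.

Let $Z_m=\ln(R_m^F/R_m^U)$, where the superscripts identify the copies. Let $I_m$ indicate that $i$'s round-$m$ rival has different types in the two copies. If $I_m=0$, then $Z_m$ is one of the expressions $J$ in (A.1), evaluated at some $g\in[g_m^-,g_m^+]$. In all cases $Z_m=O(\sigma+t_m)$. With $Y=\sum_{m<k}(\sigma+t_m)(t_m+I_m)$, this gives

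$$\sum_{m<k}(a\tau+\lambda g_m^-)-CY\ \le\ \sum_{m<k}Z_m\ \le\ \sum_{m<k}(a'\tau+\lambda g_m^+)+CY. \tag{A.3}$$

By (A.2), $e^{\Gamma_k(w,i)}=\tilde{\mathbb E}\exp\sum_mZ_m$, where $\tilde{\mathbb E}$ weights outcomes in proportion to $\prod_mR_m^U$. Since $\sum_{m<k}(\sigma+t_m)=O(1)$, both the density of this weighting and $Y$ are bounded by a constant. Hence

$$\tilde{\mathbb E}Y=O\big(t_k(\sigma k+t_k)\big),\qquad \big|\ln\tilde{\mathbb E}e^{\pm CY}\big|=O(\tilde{\mathbb E}Y).$$

The second estimate uses Jensen's inequality for the minus sign and the boundedness of $Y$ for the plus sign. With $E_k=Ct_k(\sigma k+t_k)$, (A.3) now gives

$$g_k^-\ge\sum_{m<k}(a\tau+\lambda g_m^-)-E_k,\qquad g_k^+\le\sum_{m<k}(a'\tau+\lambda g_m^+)+E_k. \tag{A.4}$$

The same inequalities hold at all smaller indices. Solving the linear recursions gives

$$g_k^-\ge\frac a\lambda(t_k-\tau)-E_k^*,\qquad g_k^+\le\frac{a'}\lambda(t_k-\tau)+E_k^*,$$

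where

$$E_k^*=E_k+\lambda\sum_{m<k}\mu^{k-1-m}E_m=O\big(t_k(\sigma k^2+t_k)\big)=O(\eta t_k).$$

Since $t_k-\tau\ge\lambda t_k/\mu$ for $k\ge1$, a sufficiently small $\eta$ completes the induction. QED

Let $L$ be the largest integer with $t_L\le\eta$, and set $M=2^L$. Then $c\tau^{-\nu}\le M\le C\tau^{-\nu}$, and $\sigma L\to0$ as $\sigma\to0$. For small $\sigma$, $L\ge2$ and

$$g_{L-1}^-,\ g_L^-\ \ge\ \varepsilon_0:=c_1\eta/\mu^2. \tag{A.5}$$

At levels $k>L$ the feedback between matches need not be small, so the coupling must be replaced. The *block* of a level-$m$ slot, at a level $l\ge m$, is the set of $2^{l-m}$ slots that feed into it. A player's round-$m$ rival comes from a fixed slot at level $m+1$. Call round $m$ *clear* for her if the block of that slot currently contains no $F$ player. A clear round remains clear as play proceeds.

The next lemma bounds the chance that a block produces an $F$ player, whatever happens outside it.

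**Lemma 4** *Fix a slot $j$ at level $m$, a level $k\ge m$, and numbers $p_0,p_1,\ldots\in(0,1]$ with $\Pi=\prod_Np_N>0$. Suppose that the following holds in every state at a level $l\in(m,k]$ and for every $N$ with $0\le N\le l-1-m$. If rounds $m,\ldots,m+N-1$ are clear for the participants of a mixed match in the block of $j$, then $F$ wins that match with probability at least $p_N$.*

*Then there is a function $\Psi_j\in[0,1]$ of the types in the block, defined at levels $m,\ldots,k$, such that:*

*(a) at level $m$, $\Psi_j$ is the indicator that $j$ has type $F$;*

*(b) $\Psi_j\ge\Pi^2$ whenever the block contains an $F$ player;*

*(c) in every state at a level $l\in(m,k]$, the expectation of $\Psi_j$ after one more round is at least its current value.*

*Proof of Lemma 4.* At level $l$, define

$$\Psi_j=\begin{cases}0&\text{if the block contains no }F,\\[2pt] \prod_{N<l-m}p_N&\text{if it contains exactly one }F,\\[2pt] \Pi\prod_{N\ge N_0}p_N&\text{if it contains at least two.}\end{cases}$$

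In the last case, $m+N_0$ is the largest level at which a single slot $j^*$ has all these $F$ players in its block. Properties (a) and (b) are immediate, as is (c) when there is no $F$ player.

If there is exactly one $F$ player, rounds $m,\ldots,l-2$ are clear for her. She survives with probability at least $p_{l-1-m}$, which gives (c).

If there are at least two and $m+N_0=l-1$, then there are exactly two and they meet each other. One survives, and the new value is at least $\Pi\ge\Psi_j$.

Otherwise, each half of the block of $j^*$ consists of whole matches and contains an $F$ player. Rounds $m,\ldots,m+N_0-1$ are clear for all these players. Thus the two halves retain an $F$ player independently, with probabilities $q_1,q_2\ge p_{N_0}$.

If both halves retain one, $\Psi_j$ is unchanged. If exactly one half does, then either a single $F$ player remains or $N_0$ increases, and the new value is at least $\Psi_j/p_{N_0}$. The expected new value, divided by $\Psi_j$, is therefore at least

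$$q_1q_2+\frac{q_1(1-q_2)+q_2(1-q_1)}{p_{N_0}}\ \ge\ q_1q_2+(1-q_2)+(1-q_1)\ =\ 1+(1-q_1)(1-q_2).$$

This is at least 1. QED

**Lemma 5** *There are constants $\varepsilon,c_2>0$ such that, for small $\sigma$, $g_k^-\ge\varepsilon+c_2(k-L)$ for all $k\ge L$.*

*Proof of Lemma 5.* For $y>0$, let

$$\Pi(y)=\prod_{N\ge0}p\big(N\psi(\psi(y))\big).$$

This function is positive and nondecreasing. Set

$$\varepsilon=\tfrac12\psi(\varepsilon_0)\Pi(\varepsilon_0)^2\le\varepsilon_0,\qquad c_2=\tfrac12\psi(\varepsilon)\Pi(\varepsilon)^2.$$

Neither constant depends on $\sigma$, so I may assume that $\beta L\le\varepsilon$ and $\beta\le c_2$. Let $y_{L-1}=y_L=\varepsilon_0$, and let $y_m=\varepsilon$ for $m>L$.

I prove by induction on $k\ge L$ that every $(w,i)$ at level $k$ satisfies three statements:

1. $\Gamma_k(w,i)\ge\varepsilon+c_2(k-L)$.
2. If $L\le m<k$ and round $m$ is clear for $i$, then $\Gamma_k(w,i)\ge\psi(y_m)$.
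3. If $m\ge L$, $N\ge0$, $m+N\le k$ and rounds $m,\ldots,m+N-1$ are clear for $i$, then $\Gamma_k(w,i)\ge N\psi(\psi(y_m))$.

Assume them at levels $L,\ldots,k-1$. (For $k=L$ nothing is assumed.) By Lemma 3, (A.5) and statement 1, $g_m^-\ge0$ for all $m<k$, and $g_m^-\ge y_m$ for $L-1\le m<k$. By statement 3 and Lemma 2(b), Lemma 4 applies to every slot at a level $m\in[L,k]$, with $p_N=p(N\psi(\psi(y_m)))$.

Fix $(w,i)$ at level $k$. Let $\mathcal C$ be the set of its clear rounds, and let $\mathcal N$ be the set of the remaining rounds $m<k$. These sets do not depend on $i$'s own type. Put $\mathcal N'=\{m\in\mathcal N:m\ge L-1\}$.

First let $i$ have type $F$. For $m\in\mathcal C$, let $\hat g_m\ge g_m^-$ be the smallest log stake ratio she can have in round $m$ of the forced process. By (A.2) and Lemma 2(b),

$$V_k(w^F,i)\ \ge\ \min\{d_F,d_U\}^{|\mathcal N|}\prod_{m\in\mathcal C}d_Ue^{\psi(\hat g_m)}. \tag{A.6}$$

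Next let $i$ have type $U$, and let $\chi_m$ indicate that her round-$m$ rival has type $F$. In the same way,

$$V_k(w^U,i)\ \le\ \max\{d_F,d_U\}^{|\mathcal N|}\,d_U^{|\mathcal C|}\ \mathbb E\prod_{m\in\mathcal N'}\big(1-\psi(y_m)\chi_m\big). \tag{A.7}$$

For $m\in\mathcal N'$, let $j_m$ be the rival's slot at level $m+1$. Freeze $\Psi_{j_m}$ when that level is reached, at which point it equals $\chi_m$. The blocks of these slots are disjoint and do not contain $i$. Conditional on the current state, their matches in the forced process are therefore independent and have their equilibrium probabilities.

By Lemma 4(c), the product $\prod_{m\in\mathcal N'}(1-\psi(y_m)\Psi_{j_m})$ of nonnegative factors is a supermartingale. By Lemma 4(b), the expectation in (A.7) is then at most $\prod_{m\in\mathcal N'}\big(1-\psi(y_m)\Pi(y_{m+1})^2\big)$. Combining this with (A.6) gives

$$\Gamma_k(w,i)\ge\sum_{m<k}\xi_m,\qquad \xi_m=\begin{cases}\psi(\hat g_m),&m\in\mathcal C,\\ \psi(y_m)\Pi(y_{m+1})^2-\beta,&m\in\mathcal N',\\ -\beta,&m\in\mathcal N\setminus\mathcal N'.\end{cases} \tag{A.8}$$

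In every case $\xi_m\ge-\beta$ and $\xi_{L-1}\ge2\varepsilon-\beta$. Hence $\sum_{m<L}\xi_m\ge2\varepsilon-\beta L\ge\varepsilon$. For $m\ge L$, $\xi_m\ge2c_2-\beta\ge c_2$. This proves statement 1.

It also shows that $\Gamma_k(w,i)$ is at least the sum of $\xi_m$ over any set of rounds $m\ge L$. Statement 2 follows, since $\hat g_m\ge y_m$.

For statement 3 with $N\ge1$, note first that $\hat g_m\ge y_m\ge\psi(y_m)$. For $m<l<m+N$, round $m$ is still clear when $i$ reaches level $l<k$. Statement 2 at that level gives $\hat g_l\ge\psi(y_m)$. Each of the $N$ clear rounds thus contributes at least $\psi(\psi(y_m))$ to (A.8). The case $N=0$ follows from statement 1. QED

I now complete the proof of Proposition 1.

*Part (iii).* By Lemmas 2(b) and 5, in a round $m\ge L$,

$$P\ge p(c_2(m-L))\ge1-C(M/2^m)^c.$$

Also, $P\ge P_0+\psi(\varepsilon)>1/2$ for small $\sigma$.

*Part (i).* Suppose that the initial block of a slot at level $m\ge L$ contains an $F$ player. Follow the path of slots leading from her to that slot. When the current slot on the path has type $F$, the next one also does, unless $F$ loses a mixed match. Therefore the level-$m$ slot has type $F$ with probability at least

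$$\prod_{l\ge m}p(c_2(l-L))\ \ge\ \max\{c,\ 1-C(M/2^m)^c\}. \tag{A.9}$$

Taking $m=L$, the expected share of type $F$ at level $L$ lies between $cf$ and $f$.

In a round $m<L$, Lemmas 2(a) and 3 show that every player wins with probability $\frac12e^{O(\sigma+t_m)}$, in every state. Since $\sum_{m<L}(\sigma+t_m)=O(1)$, each survivor at level $L$ wins the tournament with conditional probability between $c/M$ and $C/M$. This proves (i).

*Part (ii).* The upper bound follows from (i), because $f\le K/M$. The lower bound is trivial for $K<M$ if $C\ge1$. For $K\ge M$, let

$$m=L+\big\lfloor\tfrac12\log_2(K/M)\big\rfloor\le n.$$

The initial block of a given level-$m$ slot contains no $F$ player with probability at most $(1-2^{-m})^K\le e^{-\sqrt{K/M}}$. By (A.9), the expected share of type $U$ at level $m$ is thus at most $C(M/K)^c$. This expected share does not increase on the way to level $L$, because $P>1/2$ in those rounds. Each survivor at level $L$ wins with probability at most $C/M$, which gives the lower bound. QED

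### Proof of Proposition 2

I use backward induction. Suppose that play has been defined in all states at level $m$, with values in $[0,1]$ and positive values for hawks. Fix a state at level $m+1$. Efforts and sabotage above 1 cost more than the prize, so actions may be restricted to $[0,1]$. Same-type matches do not affect the next state, so I first consider the mixed matches.

If the hawk chooses $(x,s)$ and the dove chooses $y$, the hawk wins with probability

$$q(x,s,y)=\begin{cases}G(\ln x-\ln(y-s)),&y>s,\\ 1,&y\le s.\end{cases}$$

For $\zeta>0$, the function $q^\zeta(x,s,y)=q(x+\zeta,s,y)$ is continuous, and it decreases pointwise to $q$ as $\zeta\downarrow0$.

Replace $q$ by $q^\zeta$ in all mixed matches of the round. Their participants then play a game with finitely many players, compact metric action spaces and continuous payoffs. Every such game has an equilibrium in mixed strategies (Glicksberg, 1952). Take a sequence $\zeta\to0$ along which all equilibrium strategies converge weakly and all winning probabilities, and hence all stakes, converge.

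Consider one match. Let $\pi_\zeta\to\pi$ be the hawk's strategies and $\rho_\zeta\to\rho$ the dove's. Let $q^*$ be the limit of the hawk's winning probability, and let $A>0$ and $B\ge0$ be the limiting stakes. Write $k_H$ and $k_D$ for the expected costs of $\pi$ and $\rho$.

Since $q^\zeta\le q^{\zeta'}$ for $\zeta<\zeta'$, letting first $\zeta\to0$ and then $\zeta'\to0$ gives

$$q^*\le q(\pi,\rho),\qquad \limsup_{\zeta\to0}q^\zeta(\pi_\zeta,y)\le q(\pi,y)\quad\text{for all }y. \tag{A.10}$$

For $x>0$, the function $q(x,s,\cdot)$ is continuous, and $q^\zeta\ge q$. The hawk's equilibrium conditions therefore imply

$$Aq(x,s,\rho)-x^\gamma-\kappa s^\gamma\le Aq^*-k_H. \tag{A.11}$$

Letting $x\downarrow0$ extends (A.11) to $x=0$. Integrating it with respect to $\pi$ gives $q(\pi,\rho)\le q^*$, so $q(\pi,\rho)=q^*$ by (A.10). This holds in every mixed match. Hence the limiting stakes are exactly those generated by the limiting strategies, and by (A.11) $\pi$ is a best response.

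The dove's equilibrium conditions and (A.10) give, for every $y$,

$$B(1-q(\pi,y))-y^\gamma\le B(1-q^*)-k_D.$$

Thus $\rho$ is also a best response.

The stakes in the same-type matches are now determined. These matches are played as in Lemma 1, or with zero effort if the stake is zero. The resulting values lie in $[0,1]$, and hawks' values are positive by the argument at the start of the proof of Proposition 1. This completes the induction. QED
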